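# Stability regions of the constant cost dynamic lot size model: their number, and their computation in nearly linear time for randomly perturbed demand

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cost inputs of the $T$-period lot size model with constant costs split into finitely many stability regions. First, the regions of Richter's generalized solutions are counted. If the positive demands differ by a factor of at most $U$, where $2\le U\le T^2$, the largest possible number of regions has order $T^{3/2}U^{1/4}$, up to a factor $\log^2U$. Secondly, a deterministic algorithm is given which finds the exact stability regions of all optimal solutions for every demand vector. If the demands are arbitrary nominal values multiplied by independent random factors in $[1/2,2]$ with densities at most $\varphi$, it needs $O(\varphi T\log^8T)$ operations, in expectation and with high probability. The best earlier bound is $O(T^2)$.

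**Keywords:** Inventory, parametric programming, stability regions, smoothed analysis

## 1. Introduction

This paper studies the whole family of stability regions of the Wagner–Whitin model [14] with constant set-up cost $c$ and holding cost $h$. Richter [10, Theorem 4] determined the interval of ratios $c/h$ on which a generalized solution, the table of decisions made by the dynamic program, remains valid. He concluded that finitely many such regions cover all cost inputs, and he obtained the region of an optimal solution by joining neighbouring ones.

Van Hoesel and Wagelmans [8] showed that the regions of all optimal solutions can be found in $O(T^2)$ time. The underlying convexity holds in more general models [4,9]. A single cost ratio can be handled in linear time [1,13], and a single prescribed number of set-ups in $O(T\log T)$ time by a recent result of Chi and Lian [5]. There may be $T$ regions, however, so repeating these methods does not beat the quadratic bound. No better bound for the complete analysis appears to have been published.

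Two questions will be answered: (i) how many regions of generalized solutions there can be, and (ii) whether the regions of all optimal solutions can be found almost as quickly as one solution. Theorems 1 and 2 settle the first up to logarithmic factors. Theorem 3, the main result, answers the second affirmatively when the demands carry independent random relative errors of bounded density. The nominal demands are unrestricted and may have any trend, spread or pattern of zeros. The output is always exact, but no improvement of the worst-case bound $O(T^2)$ is claimed.

The random model is that of smoothed analysis [11], and the device of fixing all random inputs but one is taken from that field [3]. Convex hulls are a standard tool in lot sizing [13]. Here they serve to discard periods, which is suggested by the sparseness of the hull of Brownian motion with parabolic drift [7].

## 2. The dynamic lot size problem

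Let $c,h>0$ and $T\ge2$, and let the demands $d_1,\dots,d_T\ge0$ be not all zero. The production $x_t$ and the stock $y_t$ solve

$$c\sum_{t=1}^T\operatorname{sign}x_t+h\sum_{t=1}^Ty_t\to\min,\qquad y_t=y_{t-1}+x_t-d_t,\quad x_t,y_t\ge0,\quad y_0=y_T=0.\tag{1}$$

Only $\lambda=c/h$ matters. Therefore $h=1$ is assumed, and a cone of cost inputs is identified with an interval of ratios $\lambda>0$.

Let $t_1<\dots<t_n$ be the periods with positive demand. Their indices will be called *points*. Put

$$a_i=d_{t_i},\qquad D_i=a_1+\dots+a_{i-1},\qquad t_{n+1}=T+1.$$

The *spread* of the demand is $\max a_i/\min a_i$.

An optimal solution produces only in periods with positive demand and no entering stock [10,14]. Accordingly, a *plan* for the horizon $q$, where $2\le q\le n+1$, is a sequence $1=s_1<\dots<s_m<s_{m+1}=q$. It covers $a_1,\dots,a_{q-1}$ by $m$ lots, with set-ups at $s_1,\dots,s_m$. The lot $(p,q)$ has holding cost $g(p,q)=\sum_{l=p}^{q-1}(t_l-t_p)a_l$. Splitting it at $i$ saves

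$$g(p,q)-g(p,i)-g(i,q)=(t_i-t_p)(D_q-D_i).\tag{2}$$

In the example $d=(3,2,1)$ of [10], the least holding costs with one, two and three lots are $4$, $1$ and $0$. The optimal solution thus changes at $\lambda=3$ and $\lambda=1$.

## 3. Generalized solutions and critical ratios

The minimal cost for the horizon $q$ satisfies

$$f_1(\lambda)=0,\qquad f_q(\lambda)=\min_{p<q}\{f_p(\lambda)+\lambda+g(p,q)\}.\tag{3}$$

A *generalized solution* $K$ chooses a minimizer $k(q)$ for every $q$. Apart from the indexing, this is the definition in [10]. Its stability region is the set of $\lambda$ for which all these choices remain minimizers.

Let $H_q(m)$ be the least holding cost of a plan with $m$ lots. Plans attaining it will be called *best*. The *critical ratios* are the positive numbers

$$\lambda_q(m)=H_q(m)-H_q(m+1),\qquad 1\le m\le q-2.$$

This section collects known structure [2,4,9,10] in the form needed later.

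**Lemma 1.** *The ratio $\lambda_q(m)$ is nonincreasing in $m$ and nondecreasing in $q$. For $q<q'$, the difference $f_{q'}-f_q$ is nondecreasing in $\lambda$.*

**Proof.** Let $q\le q'$ and $j\in\{1,2\}$. Take a best plan $(p_l)$ with $m$ lots for $q'$ and a best plan $(s_l)$ with $m+j$ lots for $q$. Let $r\ge1$ be the least index with $s_{r+2}\le p_{r+1}$. It exists because $r=m$ qualifies, and

$$p_r<s_{r+1}<s_{r+2}\le p_{r+1}.$$

Form the plans $(p_1,\dots,p_r,s_{r+2},\dots,q)$ and $(s_1,\dots,s_{r+1},p_{r+1},\dots,q')$. The total holding cost falls by $(t_{s_{r+1}}-t_{p_r})(D_{p_{r+1}}-D_{s_{r+2}})\ge0$. Hence

$$H_q(m+j-1)+H_{q'}(m+1)\le H_q(m+j)+H_{q'}(m).$$

The case $j=2$, $q=q'$ gives monotonicity in $m$, and $j=1$ gives monotonicity in $q$. Since $f_q(\lambda)=\min_m\{\lambda m+H_q(m)\}$, its slope at a noncritical $\lambda$ is

$$1+|\{m:\lambda_q(m)>\lambda\}|\qquad(q\ge2).\tag{4}$$

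This is nondecreasing in $q$. □

**Lemma 2.** *The regions of generalized solutions which have interior points are the closed intervals into which the critical ratios divide $(0,\infty)$. A best plan with $m$ lots for the full horizon is optimal exactly for*

$$\lambda_{n+1}(m)\le c/h\le\lambda_{n+1}(m-1),\tag{5}$$

*where $\lambda_{n+1}(0)=\infty$ and $\lambda_{n+1}(n)=0$.*

**Proof.** Formula (4) gives (5) and shows that the breakpoints of $f_q$ are the numbers $\lambda_q(m)$. A generalized solution determines one plan for every $q$, and it is valid exactly when all these plans are optimal. The cost of a plan is an affine majorant of the concave function $f_q$. If the two agree at a noncritical $\lambda$, they agree precisely on the linear piece containing $\lambda$. Intersecting these pieces over $q$ proves the assertion. □

**Lemma 3.** *Suppose that a set $S$ contains a minimizer of (3) for every $\lambda$ in an open interval. Then $f_q$ has at most $|S|-1$ breakpoints there which are not breakpoints of any $f_p$, $p<q$.*

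**Proof.** By Lemma 1 the largest minimizer in $S$ is nonincreasing in $\lambda$, so it changes at most $|S|-1$ times. Between changes, $f_q$ differs from some $f_p$ by an affine function. □

## 4. Stability of generalized solutions

Let $N$ be the number of regions of generalized solutions which have interior points. By Lemma 2, $N-1$ is the number of distinct critical ratios. In the example these are $1,2,3$, and $N=4$.

**Theorem 1.** *Always $N\le1+T(T-1)/2$, and this bound is attained for every $T$. If the spread is at most $U$, then*

$$N\le1+4nT^{1/2}U^{1/4}.$$

**Proof.** There are $n(n-1)/2$ pairs $(q,m)$. For $d_t=3^{-t}$, the plan with set-ups $1,\dots,m$ has holding cost below $3^{-m}$, whereas any other plan with $m$ lots costs at least $3^{-m}$. Thus $\lambda_q(m)=\sum_{l=m+1}^{q-1}3^{-l}$, and these numbers are distinct.

For the second bound, scale so that $1\le a_i\le U$, and put $r=\lceil T^{1/2}U^{1/4}\rceil$. Let $2r-1\le m\le q-2$. Divide the periods into at most $r$ runs of length at most $\lceil T/r\rceil$, and produce at the first positive demand of each run. Every unit is held for less than $T/r$ periods, so $H_q(r)<T^2U/r$. Lemma 1 gives

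$$\lambda_q(m)\le\frac{H_q(r)-H_q(2r)}{r}<\frac{T^2U}{r^2}\le r^2.$$

By (2), splitting a lot of at least $2r$ points after its first $r$ points saves at least $r^2$. So the last lot of a best plan has at most $2r-1$ points whenever $m\ge2r-1$, the case $m=q-1$ being trivial.

Choose one best plan for each $m$. Their last set-ups take at most $(2r-2)+(2r-1)$ values. By Lemma 3, each horizon contributes at most $4(r-1)$ new critical ratios. □

The next theorem shows that neither exponent can be lowered.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, whenever $2\le U\le T^2$, some demand vector of spread at most $U$ has*

$$N\ge c_0\,T^{3/2}U^{1/4}/(\ln U)^2.$$

**Proof.** All demands will be positive, so points and periods coincide.

(a) Consider a vector of spread at most $U/2$. Suppose that, for the first $i$ periods, there are $\omega_i\ge1$ values of $m$ for which the sets of last-lot lengths of best plans are pairwise disjoint. Then some vector of spread at most $U$ has $N>\sum_i(\omega_i-1)$.

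To see this, change the demands slightly so that they become linearly independent over the rationals. A sufficiently small change creates no new best plans. Choose a best plan for each $m$. Its last-lot length changes from $m$ to $m+1$ at least $\omega_i-1$ times. At each change, $\lambda_{i+1}(m)$ is an integer combination of $d_1,\dots,d_i$ in which $d_i$ has a nonzero coefficient. Such ratios are distinct for different $i$.

They are also distinct for the same $i$. Otherwise, by Lemma 1, an identity $2H_{i+1}(m+1)=H_{i+1}(m)+H_{i+1}(m+2)$ would hold, and it would hold coefficient by coefficient. The coefficients are nonnegative and vanish exactly at set-ups. All $m+1$ set-ups of one plan would then occur in a plan with $m$ set-ups, which is impossible.

(b) If $U<e^{30}$, take $d_t=1$. Best plans have lot lengths $\lfloor i/m\rfloor$ and $\lceil i/m\rceil$. These sets are disjoint for $m\le\sqrt i/2$, because successive values of $i/m$ differ by at least $2$. Part (a) yields $N=\Omega(T^{3/2})$, which suffices.

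(c) Let $U\ge e^{30}$. Put

$$A=T/\ln U,\qquad \beta=\sqrt U/\ln U,\qquad w=\lceil\sqrt{A/\beta}\,\rceil,\qquad v=\lfloor A/w\rfloor.$$

Since $A\ge\beta\ge80$,

$$A/2\le vw\le A,\qquad v/w\le\beta,\qquad v\ge\tfrac14\sqrt{A\beta}\ge\max(20,w).$$

Let $\gamma=1/(vw)$, $\rho=e^\gamma$ and $T_0=\lceil vw(6+2\ln(v/w))\rceil$. Then $T_0\le T$, because $6+2\ln\beta\le\ln U$. Take $d_t=\rho^{-\min(t,T_0)}$. The spread is at most $e^6\beta^2\le U/2$.

Consider a plan for $i\le T_0$ periods with lot lengths $\ell_1,\dots,\ell_m$, numbered from the *last* lot backwards. Its holding cost is

$$H=\rho^{-i}\sum_{j=1}^m\rho^{\ell_1+\dots+\ell_{j-1}}\eta(\ell_j),\qquad \eta(\ell)=\sum_{s=0}^{\ell-1}(\ell-1-s)\rho^s.$$

Define the increasing affine maps $G_\ell(z)=\rho^{-\ell}(z+(\rho-1)\eta(\ell))$. Then

$$G_{\ell_m}\circ\dots\circ G_{\ell_1}(z)=\rho^{-i}z+(\rho-1)H.\tag{6}$$

Since $(\rho-1)\eta(\ell)=(\rho^\ell-1)/(\rho-1)-\ell$, the map $G_\ell$ agrees at $\ell-1$ and $\ell$ with the strictly concave function $(1-\rho^{-z})/(\rho-1)$. Thus, for $z>0$, the function $G=\min_{\ell\ge1}G_\ell$ interpolates this function linearly between the integers, and

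$$0<G(z)\le\frac{1-e^{-\gamma z}}{\gamma}\le\frac{z}{1+\gamma z/2}.\tag{7}$$

Put $z_1=z$ and $z_{j+1}=G(z_j)$. The left side of (6) is at least $z_{m+1}$, with equality exactly when

$$z_j\le\ell_j\le z_j+1\qquad(j=1,\dots,m).\tag{8}$$

Consequently, if some integer solution of (8) has sum $i$, then every best plan with $m$ lots for $i$ periods satisfies (8).

The function $P_m(z)=\sum_{j\le m}\lceil z_j\rceil$ is nondecreasing and left-continuous. At each of its jumps, the solutions of (8) realize all intermediate sums. Therefore $P_m(z)\le i\le P_m(z+3)$ implies that all best plans with $m$ lots have $\ell_1\in[z,z+4]$.

Now let $z+3\le v$. By (7), $z_{j+1}\le(1/v+j\gamma/2)^{-1}$. Hence $\lceil z_j\rceil\le w$ for $j>2v$, and comparison with an integral gives

$$P_{2v}(z)\le3v+2vw\ln(1+v/w)\le T_0-vw.$$

The slope of $G$ on $(0,v)$ is at least $e^{-1/w}$. So each of the first $w$ terms of the sequence starting at $z+3$ exceeds the corresponding $z_j$ by at least $3/e>1$. For $m\ge2v$ it follows that

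$$P_m(z+3)\ge P_m(z)+w\ge P_{m+1}(z).$$

Thus every $i\in[T_0-vw,T_0]$ lies in some interval $[P_m(z),P_m(z+3)]$. Taking $z=1,6,11,\dots$ gives $\omega_i\ge\lfloor v/5\rfloor$ for all these $i$. By (a),

$$N\ge v^2w/10\ge A^{3/2}\beta^{1/2}/80=\frac{T^{3/2}U^{1/4}}{80(\ln U)^2}.\qquad\square$$

Passing through all neighbouring generalized solutions can therefore take almost quadratic time, even for polynomially bounded spread. The method below avoids this by discarding most periods in advance.

## 5. Candidates for set-up periods

Put $L=\log_2T$. Let $\Lambda$ and $X$ be powers of two with integer exponents, where $2^{-7}\le X\le T$, and put

$$\Theta=\Lambda/(64X)^2.$$

Here $\Lambda$ is the scale of the cost ratio, $X$ a time scale, and $\Theta$ the matching demand rate. Divide the time axis into *blocks* $B=[b-X,b)$, where $b$ is a multiple of $X$. For the points $j$ with $t_j\in B$, define

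$$F_j=D_j+\frac{\Theta}{2X}(t_j-b)^2.$$

Let $C(B)$ be the set of points which minimize $F_j-\theta t_j$ over the block for some $\theta\in[\Theta,8\Theta]$. It is a connected part of the lower convex hull of the pairs $(t_j,F_j)$. Its dependence on $\Lambda$ is suppressed in the notation.

A point $i>1$ is a *candidate* for $\Lambda$, of class $X$, if

1. $\Theta\le a_i\le4\Lambda$;
2. the total demand in the periods of $[t_i,t_i+X)$ is at least $\Theta X$;
3. $i\in C(B)$ for the block containing $t_i$.

**Lemma 4.** *Let a plan for any horizon be optimal for some $\lambda\in[\Lambda,4\Lambda]$. Every point it covers with $a_i>4\Lambda$ is a set-up. Every other set-up $i>1$ is a candidate for $\Lambda$.*

**Proof.** The first assertion follows from (2). For the second, let $p<i<q$ be consecutive in the plan, and put $\delta=t_i-t_p$, $Z=D_q-D_i$ and $\sigma=Z/\delta$.

Removing the set-up cannot improve the plan, so $\delta Z\ge\Lambda$. Moving it to a point $j$ between $p$ and $q$ cannot improve it either. With $u=t_j-t_i$, formula (2) gives $(\delta+u)(Z-D_j+D_i)\le\delta Z$, that is,

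$$D_j-D_i\ge\frac{Zu}{\delta+u}=\sigma u-\frac{\sigma u^2}{\delta+u}.\tag{9}$$

This also holds for $j\ge q$, where $D_j-D_i\ge Z$.

Choose the power of two $X$ for which $2\Theta\le\sigma<8\Theta$. Then $\delta^2\ge\Lambda/\sigma>512X^2$, so $\delta>22X$ and $X<T$. Taking $j=i+1$ in (9) gives $a_i\ge\sigma/2\ge\Theta$. This proves condition 1 and, as $a_i\le4\Lambda$, also $X\ge2^{-7}$.

Apply (9) to the first point with $t_j\ge t_i+X$. The demand in condition 2 is then at least $ZX/(\delta+X)\ge\Theta X$. If there is no such point, that demand is at least $Z\ge\Theta X$.

For $j$ in the block of $i$ one has $|u|<X$. Hence $j>p$ and $\sigma/(\delta+u)\le\Theta/(2X)$. Inequality (9) yields

$$F_j-F_i\ge\bigl(\sigma-\Theta(b-t_i)/X\bigr)u.$$

The coefficient of $u$ lies in $[\Theta,8\Theta]$, which proves condition 3. □

Call a triple $(\Lambda,X,B)$ *active* if $B$ contains a point satisfying condition 1. Each point satisfies this condition for only $O(L^2)$ pairs $(\Lambda,X)$, whatever the spread.

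**Lemma 5.** *A member of $C(B)$ either satisfies condition 1, or is the last point of the block, or is its first point with demand above $4\Lambda$. No member follows a point of the block with demand above $4\Lambda$.*

**Proof.** The quadratic term in $F_j$ decreases along the block. If $a_j<\Theta$ and $j$ is not last, then $F_{j+1}-F_j<\Theta$, so $j+1$ is strictly better than $j$. If $l<j$ lie in the block and $a_l>4\Lambda$, then $X>1$ and

$$F_j-F_l-\theta(t_j-t_l)>2^{14}\Theta X^2-\tfrac12\Theta X-8\Theta X>0.\qquad\square$$

The demand will be called *$\varphi$-perturbed*, where $\varphi\ge1$, if $a_i=\bar a_i\xi_i$. Here the periods $t_i$ and the nominal demands $\bar a_i>0$ are arbitrary and fixed. The factors $\xi_i\in[1/2,2]$ are independent and have densities bounded by $\varphi$. For instance, uniform relative errors in $[-\varepsilon,\varepsilon]$, with $\varepsilon\le1/2$, give $\varphi=1/(2\varepsilon)$.

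**Lemma 6.** *For $\varphi$-perturbed demand, with probability $1-O(T^{-2})$,*

$$Q:=\sum_{(\Lambda,X,B)\ \mathrm{active}}|C(B)|^2=O(\varphi nL^5).$$

**Proof.** For a triple, let $J$ be the set of points in $B$ with $\Theta/4\le\bar a_l\le8\Lambda$, and let $\nu=|J|$. This set is not random. Every active triple has $\nu\ge1$, and the sum of $\nu$ over all triples is $O(nL^2)$. It suffices to prove $|C(B)|^2=O(\varphi\nu L^3)$ simultaneously for all triples with $\nu\ge1$.

(a) Call consecutive members $v<w$ of $C(B)$ an *edge*. Both minimize $F_j-\theta t_j$ for a common $\theta\in[\Theta,8\Theta]$, the slope of the edge. In particular, $D_w-D_v\ge\Theta(t_w-t_v)$.

By Lemma 5, no point $l$ with $v\le l<w$ has $a_l>4\Lambda$. Those outside $J$ therefore have $a_l<\Theta/2$, and there are at most $t_w-t_v$ of them. Consequently,

$$\sum_{l\in J,\ v\le l<w}\bar a_l\ge\Theta(t_w-t_v)/4.\tag{10}$$

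It follows that $|C(B)|\le\nu+1$. This settles the case $\varphi>T$, so let $\varphi\le T$.

(b) Partition $[\Theta,8\Theta]$ into $M=\lceil\sqrt{\varphi\nu/L}\,\rceil\le T$ intervals of equal length. Fix one of them, with left end $\theta$, and put $R_j=F_j-\theta t_j$. For a power of two $\tau\in[1,T]$, a *window* is an interval $I=[r\tau,(r+3)\tau)\subseteq B$ with integer $r$. Write $\nu(I)$ for the number of points of $J$ in a time interval $I$.

For each point $l$ of a window except its last, let $E_l$ be the event

$$\Bigl|\min_{t_j\in I,\ j>l}R_j-\min_{t_j\in I,\ j\le l}R_j\Bigr|\le21\Theta\tau/M.$$

When all other demands are fixed, this difference of minima is $a_l$ plus a constant. Hence $\Pr(E_l)\le42\varphi\Theta\tau/(M\bar a_l)$.

Call the window *marked* if the sum of $\bar a_l$ over those of its points $l\in J$ for which $E_l$ occurs is at least $\Theta\tau/4$. Markov's inequality gives

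$$\Pr(I\text{ is marked})\le168\,\varphi\,\nu(I)/M.\tag{11}$$

Whether $I$ is marked depends only on the demands inside $I$.

(c) Fix integers $1\le\alpha<\beta\le T$ and a residue of $r$ modulo $3$. The corresponding windows inside $[\alpha,\beta)$ are disjoint, so they are marked independently. Let $S$ be the number marked, and put $\mu=168\varphi\,\nu([\alpha,\beta))/M$. By (11), $\mathbb E\,2^S\le e^\mu$, and therefore

$$\Pr(S\ge2\mu+7L)\le T^{-7}.$$

There are $O(T^4L^3)$ choices of the triple, $\theta$, $\tau$, $\alpha$, $\beta$ and the residue. With probability $1-O(T^{-2})$, the inequality $S<2\mu+7L$ holds for all of them. Assume this from now on.

(d) The edges with slopes in one of the $M$ intervals form a chain occupying a time interval $[\alpha,\beta)$. Different chains occupy disjoint intervals.

Consider the edges of a chain with $\tau\le t_w-t_v<2\tau$, and assign to each the integer $r=\lfloor t_v/\tau\rfloor$. These integers are distinct. Except possibly for the first edge and the last two, the interval $I=[r\tau,(r+3)\tau)$ lies in $[\alpha,\beta)$. It is then a window containing $t_v$ and $t_w$.

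Let $v\le l<w$. If the slope of the edge were used in place of $\theta$, the two minima defining $E_l$ would be equal. That slope differs from $\theta$ by at most $7\Theta/M$, and $I$ has length $3\tau$. Hence $E_l$ occurs, and by (10) the window is marked.

Summing over residues, values of $\tau$ and chains gives

$$|C(B)|=O(L\varphi\nu/M+ML^2)=O\bigl(L^{3/2}\sqrt{\varphi\nu}+L^2\bigr).$$

Together with $|C(B)|\le2\nu$, this implies $|C(B)|^2=O(\varphi\nu L^3)$. □

## 6. Stability of optimal solutions

Fix $\Lambda$. The indices $1$ and $n+1$, together with the points having $a_i>4\Lambda$, cut the horizon into *segments*. The *nodes* of a segment are its ends $p_0<q_0$ and the candidates between them. A pair of nodes $p<q$ is *admissible* if

$$(t_v-t_p)(D_q-D_v)\le4\Lambda\quad\text{for every node }v\text{ with }p<v<q.$$

Every pair nested in an admissible pair is admissible.

Put $\psi_q=f_q-f_{p_0}$. For $\lambda\in[\Lambda,4\Lambda]$, Lemma 4 and (2) show that the last lot of an optimal plan for a node $q>p_0$ is an admissible pair. On this interval, therefore,

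$$\psi_{p_0}=0,\qquad\psi_q(\lambda)=\min_{(p,q)\ \mathrm{admissible}}\{\psi_p(\lambda)+\lambda+g(p,q)\}.\tag{12}$$

**Algorithm**

1. Compute $C(B)$ for all active triples, and collect the candidates for each $\Lambda$.
2. For every segment containing a candidate, compute the functions (12) on $[\Lambda,4\Lambda]$.
3. Record each breakpoint of $\psi_{q_0}$ in $(\Lambda,2\Lambda]$, with multiplicity equal to the fall of the slope there.
4. Output all recorded numbers in nonincreasing order.

Let $W_\Lambda$ be the number of admissible pairs in the segments treated for $\Lambda$.

**Lemma 7.** *For every demand vector, $\sum_\Lambda W_\Lambda=O(LQ)$.*

**Proof.** Divide the nodes of a segment into consecutive groups from left to right, extending each group as long as its first and last nodes form an admissible pair. No admissible pair encloses the first nodes of two groups. It thus lies in one group or in two adjacent groups, and $W_\Lambda$ is at most a constant times the sum of the squared group sizes.

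Let a group have ends $p$ and $q$, and let $v$ be an inner node of class $X$. If $t_q\ge t_v+X$, then condition 2 gives $D_q-D_v\ge\Theta X$, and admissibility gives

$$t_v-t_p\le4\Lambda/(\Theta X)=2^{14}X.$$

So $t_v$ lies within $X$ of $t_q$ or within $2^{14}X$ of $t_p$. The inner nodes are therefore covered by $O(1)$ sets $C(B)$ from each class, and by $O(L)$ such sets altogether.

By the Cauchy–Schwarz inequality, the square of their number is at most $O(L)$ times the sum of the squared sizes of their intersections with these sets. Since the groups for one $\Lambda$ are disjoint, summation gives $O(LQ)$. The ends of the groups add $O(Q)$, because a treated segment has at most three times as many nodes as candidates. □

Arithmetic operations, comparisons, operations on indices and rounding a positive number down to a power of two are each counted as one operation.

**Theorem 3.** *For every demand vector, the algorithm outputs $\lambda_{n+1}(1),\dots,\lambda_{n+1}(n-1)$. It thereby determines the exact stability regions (5) of all optimal solutions. For $\varphi$-perturbed demand it takes*

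$$O(T+\varphi\,n\log^8T)$$

*operations, in expectation and with probability $1-O(T^{-2})$. The constants are absolute. The algorithm uses neither $\varphi$ nor the nominal demands.*

**Proof.** On $[\Lambda,4\Lambda]$, the function $f_{n+1}$ is the sum of the functions $\psi_{q_0}$ over all segments. A segment without candidates contributes an affine function. The intervals $(\Lambda,2\Lambda]$ partition $(0,\infty)$, so step 3 records every fall of the slope of $f_{n+1}$ exactly once. Correctness follows from (4).

For step 1, generate and sort the $O(nL^2)$ triples $(\Lambda,X,i)$ satisfying condition 1. By Lemma 5, only two further points per active block have to be added before a linear-time convex hull scan, in which collinear points are kept. A tree of range maxima finds the nearest demand above $4\Lambda$ on either side of a given period in $O(L)$ operations. It also supplies the ends of the segments. Condition 2 is tested by binary search and the sums $D_i$. All this takes $O(T+nL^3)$ operations.

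In step 2, the admissible predecessors of $q$ are consecutive nodes. They are listed in constant time each by scanning backwards and maintaining the maximum of $t_v-4\Lambda/(D_q-D_v)$.

Each $\psi_q$ is concave with integer slopes between $0$ and the number of nodes of its segment. Store its value and right slope at $\Lambda$, together with a balanced search tree of its breakpoints. Every subtree carries the sum of its falls of slope and the sum of their products with the breakpoints. A value or slope is then available in $O(L)$ operations, and adding an affine function leaves the tree unchanged. Such trees can be split and joined in $O(L)$ operations [12]. Copying the changed tree nodes preserves the old trees within the same bound [6].

To form the minimum in (12), insert the functions in increasing order of $p$. Keep a stack of the intervals on which the individual functions form the current minimum. By Lemma 1, the new function minus the current minimum is nondecreasing, so the new function can win only on an initial interval. Each comparison either removes an interval from the stack or ends the insertion with at most one crossing computation.

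A crossing is found in $O(L^2)$ operations: search the breakpoints of one function, then those of the other, and solve a linear equation. Finally, the tree of $\psi_q$ is assembled from parts of the old trees and those junction points at which the slope falls. This takes $O(L)$ operations per stack interval.

Step 2 thus needs $O(L^2)$ operations per admissible pair. Step 3 is linear in the number of nodes, and step 4 sorts $n-1$ numbers. By Lemma 7 the total is

$$O(T+nL^3+QL^3).$$

Lemma 6 gives the stated bound with probability $1-O(T^{-2})$. Lemma 5 gives $Q=O(n^2L^2)$ for every input, so the exceptional event does not affect the bound on the expectation. □

The holding costs $H_{n+1}(m)=\sum_{l\ge m}\lambda_{n+1}(l)$ follow in linear time. In the example, the output $3,1$ returns the costs $4,1,0$. The plans themselves are not listed, since together they can have a quadratic number of set-ups. A plan for any region with interior points is obtained in $O(T)$ time by solving (1) at such a point [1,13].

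The same estimates show that the almost quadratic counts of Theorem 2 do not survive perturbation with fixed $\varphi$.

**Corollary.** *For $\varphi$-perturbed demand whose nominal spread is at most $U$, with probability $1-O(T^{-2})$,*

$$N=O\bigl(n^{3/2}\sqrt{\varphi\log(TU)}\,\log^3T\bigr).$$

**Proof.** Fix $\Lambda$ and any horizon $q$. Let $S$ contain the last set-ups of all its optimal plans for $\lambda\in[\Lambda,4\Lambda]$. By Lemma 4 these are nodes of one segment, other than its right end. No split of the lot $(\min S,q)$ saves more than $4\Lambda$, so all pairs in $S$ are admissible. Hence $|S|-1\le\sqrt{2W_\Lambda}$.

By Lemma 3, the interval $(\Lambda,4\Lambda)$ contains at most $n\sqrt{2W_\Lambda}$ distinct critical ratios. Only $O(\log(TU))$ values of $\Lambda$ have candidates. The Cauchy–Schwarz inequality and Lemmas 6 and 7 complete the proof. □
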